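# Bagging Leaves Influential Points That No Deletion Can Remove

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging ensures that only a few training points have a large effect on a prediction, whatever the base algorithm. We ask whether those points can be cleaned away: does every data set have a subset on which no point is influential? The answer is governed by the iterated logarithm $\log^* n$. Among algorithms that obey the mean-square guarantee of bagging, the influence that can persist on every nonempty subset of $n$ points is of exact order $(\log^* n)^{-1/2}$. For bagging itself, at sampling rate $p$, deletion can always make the largest influence vanish if and only if $(1-p)\log^* n\to\infty$. For bagged compression schemes, a number of deletions independent of $n$ suffices, but this number can be a tower of exponentials.

## 1 Introduction

A familiar response to influential observations is to find them (Cook, 1977), drop them and refit. Soloff, Barber and Willett (2024a) give a reason to hope that this works for bagged predictors. They prove that, for any base algorithm with bounded output and any fixed sampling rate, only $O(1/\varepsilon^2)$ points can individually move a bagged prediction by more than $\varepsilon$. They also show that such points can exist, so that bagging has no comparable worst-case guarantee.

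The gap between these two results consists of a bounded number of observations. Removing them may create new influential points, but we are free to choose our deletions more cleverly. This leads to our question: *can average-case stability be turned into worst-case stability, on the data at hand, by deleting points?*

For example, consider the bagged nearest-neighbor rule, with labels alternating between 0 and 1 in order of distance from the test point. Repeatedly deleting the nearest point achieves nothing, since its successor is just as influential. Deleting the nearest few points with label 0 makes every influence small. We show that there are base algorithms for which no such repair exists.

### 1.1 Preview of Main Results

Write $\log^* n$ for the number of times $\log_2$ must be applied to $n$ to reach a value of at most 1. Thus $\log^* n\le5$ for $n\le2^{65536}$.

**Definition 1 (Irreducible influence, informal version).** The irreducible influence of a data set is the largest $\varepsilon$ such that every nonempty subset contains a point whose removal changes the refitted prediction by at least $\varepsilon$.

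**Theorem 2 (Main result, informal version).** *Among algorithms with mean squared leave-one-out perturbation at most $\sigma^2/n$ at every sample size, the largest possible irreducible influence is of order $\sigma/\sqrt{\log^* n}$. Among bagged algorithms with sampling rate $p$, it tends to zero exactly when $(1-p)\log^* n\to\infty$.*

For a numerical instance, take $n=10^6$ and $p=0.9$. For outputs in $[0,1]$, bagging guarantees a root mean square perturbation of at most $0.0015$, and at most 225 points have influence above $0.1$. For our base algorithm, **each of the $2^n-1$ nonempty subsets contains a point with influence above $0.1$.**

Our lower bounds:

- apply to every deletion rule, with no limit on computation or on the number of deletions;
- hold at every sample size and every sampling rate; and
- persist for i.i.d. data, fixed-size subbagging and the classical bootstrap.

Prior work is discussed in Section 5.

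## 2 Stability and Influence

Fix a data set $\mathcal D=(X_i,Y_i)_{i=1}^n$, a test point $x$ and a deterministic algorithm with predictions in $[0,1]$. For $S\subseteq[n]$, possibly empty, let $f(S)$ be the prediction at $x$ after training on the points in $S$. For $i\in S$, set
$$\Delta_i(S)=f(S)-f(S\setminus\{i\}).$$

**Definition 3.** An algorithm is *$\sigma$-stable* if, for every data set, test point and subset $S$,
$$\sum_{i\in S}\Delta_i(S)^2\le\sigma^2. \tag{1}$$

By Markov's inequality, this implies the $(\varepsilon,\delta)$-stability of Soloff et al. (2024a) whenever $\delta\varepsilon^2\ge\sigma^2/n$.

**Definition 4.** Let $\iota(S)=\max_{i\in S}|\Delta_i(S)|$. The *irreducible influence* is
$$\iota^*=\min_{\emptyset\ne S\subseteq[n]}\iota(S).$$

### 2.1 Bagging on Subsets

Our default scheme is derandomized Bernoulli subbagging, whose rate is unchanged by deletions. Fix $p\in(0,1)$ and write $q=1-p$. Let $S_p$ retain each element of $S$ independently with probability $p$. The bagged prediction is
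$$f(S)=\mathbb E\,g(S_p),$$
where $g(R)\in[0,1]$ is the base algorithm's prediction on the bag $R$, averaged over its internal randomness. Poissonized bagging has the same form, with $g$ also averaging over multiplicities.

Soloff et al. (2024a, Appendix B) prove that every such $f$ is $\sigma$-stable with $\sigma^2=p/(4q)$.

Let $\mathcal I_{\rm stab}(n,\sigma)$ be the supremum of $\iota^*$ over $\sigma$-stable algorithms, data sets of size $n$ and test points. Define $\mathcal I_{\rm bag}(n,p)$ in the same way for bagged algorithms.

## 3 The Limits of Deletion

We first construct algorithms that resist every deletion, and then show that their resistance is essentially the greatest possible. All proofs are in Appendix A.

### 3.1 Main Result: Influence on Every Subset

Let the covariates lie in $[0,1]$, divided into $n$ equal cells. Call a data set *separated* if its covariates occupy distinct cells. Put
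$$L=\log^* n+3,\qquad K=L+\Big\lfloor\frac{4L}{p}\ln\frac2p\Big\rfloor .$$

**Theorem 5.** *For every $n$ and $\sigma>0$, there is a symmetric $\sigma$-stable algorithm such that, on every separated data set,*
$$\iota^*\ge\min\Big\{\frac12,\frac{\sigma}{2\sqrt L}\Big\}.$$

**Theorem 6.** *For every $n$ and $p$, there are symmetric base algorithms whose bagged versions satisfy the following on every separated data set.*

*(i) If $p>1/2$, then $\iota^*\ge\frac12(2p-1)^L$.*

*(ii) For any $p\in(0,1)$, $\iota^*\ge2\cdot8^{-K}$. In this case the base algorithm uses only the $K$ leftmost occupied cells of its bag.*

When $n\le10^{55000}$, both theorems also hold with $L=7$. This gives the example in the introduction, since $\frac12(0.8)^7>0.1$.

The construction has two parts. We color windows of $L$ consecutive points with three colors, so that sliding the window by one place always changes the color. If the prediction is the color of the leftmost window, the leftmost surviving point is always influential. Bagging would blur these colors, so we choose a base algorithm that compensates for the blurring in advance.

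### 3.2 Tightness

Let $h$ be the largest integer with $h+\log^*h+4\le\log^* n$. Then $h/\log^*n\to1$.

**Theorem 7.** *Suppose $h\ge3$, and fix any data set of size $n$ and any test point.*

*(i) For every $\sigma$-stable algorithm, some $S$ with $|S|=h$ has $\iota(S)\le\sigma/\sqrt h+1/h$.*

*(ii) For every bagged algorithm, some $S$ with $|S|>h/2$ has $\iota(S)\le3/(qh)$.*

**Corollary 8.** *For fixed $\sigma$, as $n\to\infty$,*
$$\Big(\frac12-o(1)\Big)\frac{\sigma}{\sqrt{\log^* n}}\le\mathcal I_{\rm stab}(n,\sigma)\le(1+o(1))\frac{\sigma}{\sqrt{\log^* n}}.$$
*For any sequence of sampling rates $p_n\in(0,1)$,*
$$\mathcal I_{\rm bag}(n,p_n)\to0\quad\Longleftrightarrow\quad(1-p_n)\log^* n\to\infty.$$

### 3.3 Sampling Regimes

The first two rows below are from Soloff et al. (2024a). The third is Corollary 8.

| Quantity | Its guarantee tends to zero when |
|---|---|
| Mean squared influence | $(1-p)\,n\to\infty$ |
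| Largest influence | $p\to0$ |
| Largest influence after the best deletion | $(1-p)\log^* n\to\infty$ |

*Proportional subsampling.* For fixed $p$, a nonempty subset with $\iota(S)\le\varepsilon$ is guaranteed only once $n$ exceeds a tower of twos. The required height is at least of order $\log(1/\varepsilon)$ and at most of order $1/\varepsilon$.

*Minimal subsampling.* Suppose each bag omits $n^\alpha$ points on average, with $\alpha\in(0,1)$. The mean squared influence is $O(n^{-\alpha})$, yet the irreducible influence can be $1/2-o(1)$.

## 4 Extensions

### 4.1 Deleting a Bounded Number of Points

Theorem 7 discards nearly all the data. For a natural class of base algorithms, nearly all of it can be kept.

Following Bousquet et al. (2020), say that $g$ has a *stable compression scheme of size $s$* if there are sets $\kappa(R)\subseteq R$ with $|\kappa(R)|\le s$ such that $g(R)=g(\kappa(R))$ and
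$$\kappa(R)\subseteq R'\subseteq R\ \Longrightarrow\ \kappa(R')=\kappa(R). \tag{2}$$
Examples include $s$-nearest neighbors with fixed tie-breaking, hard-margin support vector machines on separable data in fixed dimension, and the algorithm in Theorem 6(ii).

**Theorem 9.** *For all $s$, $p$ and $\varepsilon>0$, there is a finite $k=k(s,p,\varepsilon)$ with the following property. If $n>k$ and $g$ has a stable compression scheme of size $s$, then its bagged version satisfies $\iota(S)\le\varepsilon$ for some $S$ with $|S|\ge n-k$.*

*Any such $k$ is at least a tower of twos of height $c_p\min\{s,\log(1/\varepsilon)\}$, once this minimum is large enough. Here $c_p>0$ depends only on $p$.*

### 4.2 Random Data

Suppose the covariates are i.i.d. with a density bounded by $b$. With $N=\lceil bn^2/\delta\rceil$ cells, the data are separated with probability at least $1-\binom n2b/N\ge1-\delta$. The constructions use only the distinctness of the cells, so on this event Theorems 5 and 6 hold with $L=\log^*N+3$. If $N\le2^n$, this increases $L$ by at most one.

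### 4.3 Other Variants of Bagging

**Proposition 10.** *Suppose the fits on $S$ and on its leave-one-out subsets use either*

- *bags of $\lfloor p|S|\rfloor$ points drawn without replacement, or*
- *bags of $|S|$ points drawn with replacement, in which case set $p=1-1/e$.*

*On separated data, the base algorithm of Theorem 6(ii) gives $\iota(S)\ge8^{-K}$ whenever $|S|\ge C_p^{\,L}$, where $C_p$ depends only on $p$.*

### 4.4 Several Test Points

Now let $\iota(S)$ be the largest influence over $d$ distinct test points. Let $\log_d^*n$ count the applications of $\log_2$ needed to bring $n$ to at most $d$.

**Proposition 11.** *Theorems 5, 6 and 7(i) hold for $d$ test points, with $\log^*_dn$ in place of $\log^*n$ in the definitions of $L$ and $h$.*

At $d=n$ the lower bounds do not decay with $n$. This agrees with the memorizing algorithm of Soloff et al. (2024a), which uses one test point for each training point. Each exponential reduction in the number of test points adds only one to $L$.

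## 5 Discussion and Related Work

### 5.1 Prior Work on Stability and Deletion

The guarantee of Soloff et al. (2024a) has been extended to general output spaces (Soloff et al., 2024b) and to general perturbations and ensembles (Barber and Samworth, 2026). These bounds average over the perturbation. Chakraborty et al. (2026) compare the statistical costs of average-case and worst-case stability when the estimator can be redesigned. We keep the algorithm fixed and choose the data subset. To our knowledge, this question has not been studied for bagged or stable algorithms.

It is well known that removing influential points can expose others. Regression diagnostics calls this masking (Atkinson, 1986), and Carlini et al. (2022) observe a similar "onion effect" in membership inference. Those findings concern particular removal strategies. Theorem 6 applies to all strategies at once, even though every subset has only boundedly many influential points.

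The closest positive result is for leverage scores. Cohen et al. (2015) show that down-weighting $r/\alpha$ rows of a matrix with $r$ columns can bring every leverage score to at most $\alpha$. They use fractional weights and the monotonicity of leverage scores, neither of which is available here.

### 5.2 Origins of the Techniques

The window coloring is the classical coloring of shift graphs (Erdős and Hajnal, 1968; Harner and Entringer, 1972), also used in distributed computing (Cole and Vishkin, 1986). Our Ramsey estimate follows Erdős and Rado (1952). Alon et al. (2019) use homogeneous sets to obtain a $\log^*$ lower bound for private learning. In our setting they give the upper bound.

Inverting random erasures by complex analysis, with a change of behavior at rate $1/2$, is familiar from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The proof of Theorem 9 adapts the idempotent method of Ramsey theory (Furstenberg and Katznelson, 1989; Hindman and Strauss, 2012).

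### 5.3 Conclusion

Average-case stability makes influential points rare at the rate $n^{-1/2}$, but makes them removable only at the rate $(\log^*n)^{-1/2}$. Our hard algorithms are artificial. They show that a useful guarantee for deleting and refitting must rely on more than bagging.

Two questions remain open. For fixed $p$, we have located $\mathcal I_{\rm bag}$ only between $e^{-O(\log^*n)}$ and $O(1/\log^*n)$. We also do not know whether Theorem 9 holds without the compression assumption.

## Appendix A: Proofs

We allow $d$ test points in Sections A.1–A.3, which also proves Proposition 11. Put $T_0=d$, $T_{j+1}=2^{T_j}$ and $\lambda=\log_d^*n=\min\{j:T_j\ge n\}$, so that $L=\lambda+3$.

### A.1 Proof of Theorem 5

**Lemma 12.** *There is a map $\chi:[n+2]^L\to\{-1,0,1\}^d$ such that*
$$\chi(y_1,\dots,y_L)\ne\chi(y_2,\dots,y_{L+1})$$
*whenever adjacent entries of $y$ are distinct.*

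*Proof.* Call $(\ell,t)$ achievable if such a coloring exists with window length $\ell$ and at most $t$ colors. Windows with equal adjacent entries may be colored arbitrarily. Clearly $(1,n+2)$ is achievable, and a window can be lengthened by ignoring the new entries. We use two reductions.

First, for even $t$, if $(\ell,\binom t{t/2})$ is achievable then so is $(\ell+1,t)$. Regard the old colors as subsets of $[t]$ of size $t/2$. If the two subwindows have colors $P\ne Q$, assign the color $\min(P\setminus Q)$. This lies outside $Q$, while the next window's color lies in $Q$.

Second, if $(\ell,4)$ is achievable then so is $(\ell+2,3)$. If the three subwindows have colors $a,b,c\in[4]$, assign $b$ when $b\ne4$, and $\min([3]\setminus\{a,c\})$ otherwise. Consecutive middle colors are never both 4, so consecutive new colors differ.

Set $t_0=2d+2$ and $t_{j+1}=\binom{t_j}{t_j/2}$. These numbers are even. Since $\binom{2m+2}{m+1}\ge2^{m+1}+2$ for $m\ge1$, induction gives $t_j\ge2T_j+2$. Thus $t_\lambda\ge n+2$, and $(\lambda+1,2d+2)$ is achievable. If $d\ge2$, then $2d+2\le3^d$ and we are done. If $d=1$, apply the second reduction. ∎

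For $d=1$ the sequence begins $4,6,20,184756$, and $t_4>10^{55000}+2$. This justifies $L=7$ in the stated range.

To any data set, associate the infinite sequence $y$ that lists its occupied cells in increasing order and then continues $n+1,n+2,n+1,n+2,\dots$. Adjacent entries are distinct. For a nonempty separated data set, deleting the leftmost point shifts $y$ by one place.

Let $\gamma=\min\{1/2,\sigma/(2\sqrt L)\}$. At the $a$th test point, predict $\frac12+\gamma\chi_a(y_1,\dots,y_L)$, and elsewhere predict $\frac12$.

On any data set, at most $L$ single deletions change a prediction, each by at most $2\gamma$. Hence (1) holds. On every nonempty subset of a separated data set, Lemma 12 shows that deleting the leftmost point changes some prediction by at least $\gamma$. ∎

### A.2 Proof of Theorem 6

For an infinite sequence $y$, let $y'$ be the subsequence that retains each entry independently with probability $p$.

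**Lemma 13.** *Let $c:[n+2]^L\to[-1,1]$.*

*(i) If $p>1/2$, there is a function $G$ with $|G|\le(2p-1)^{-L}$ such that $\mathbb E\,G(y')=c(y_1,\dots,y_L)$ for every $y$.*

*(ii) For any $p$, there is a function $G$ of the first $K$ entries, with $|G|\le8^{K-1}$, such that $|\mathbb E\,G(y')-c(y_1,\dots,y_L)|\le1/4$ for every $y$.*

*Proof. Step 1: Reducing to one dimension.* For $k\ge0$, let
$$A_k(y)=\sum_{1\le i_1<\dots<i_L=L+k}c(y_{i_1},\dots,y_{i_L}).$$
Our target is $A_0(y)$. Counting terms gives
$$|A_k(y)|\le\binom{L+k-1}{k},\qquad\sum_{k\ge0}|A_k(y)|\,w^k\le(1-w)^{-L}\quad(0\le w<1). \tag{3}$$

A tuple counted in $A_k(y)$ appears in $A_j(y')$ exactly when its $L$ entries survive and $j$ of its $k$ skipped entries survive. So for $G=p^{-L}\sum_j\beta_jA_j$, provided the sums converge absolutely,
$$\mathbb E\,G(y')=\sum_ku_kA_k(y),\qquad u_k=\sum_j\beta_j\binom kjp^jq^{k-j}.$$

*Step 2: Exact inversion.* For $p>1/2$, take $\beta_j=(-q/p)^j$. Then $u_k=\mathbf 1\{k=0\}$. Absolute convergence follows from (3) with $w=2q$. Applying (3) with $w=q/p$ gives $|G|\le(p-q)^{-L}$, which proves (i).

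*Step 3: Approximate inversion.* For general $p$, put $J=K-L$ and define $\beta_j$ by
$$\sum_j\beta_jv^j=p\sum_{j=0}^Jq^j(1-v)^j.$$
Then $G$ uses only the first $K$ entries. Write $\Lambda(w)=q(1-w)/(1-qw)$, so that $1-\Lambda(w)=p/(1-qw)$. For $|w|<1/q$,
$$\sum_ku_kw^k=\frac1{1-qw}\sum_j\beta_j\Big(\frac{pw}{1-qw}\Big)^j=(1-\Lambda)\sum_{j=0}^J\Lambda^j=1-\Lambda(w)^{J+1}.$$

On the circle $|w|=q^{-1/2}$ we have $|1-qw|^2=q|1-w|^2$, and hence $|\Lambda|=\sqrt q$. Cauchy's estimate yields
$$|u_k-\mathbf 1\{k=0\}|\le q^{(J+1+k)/2}.$$
By (3), the bias is at most
$$q^{(J+1)/2}(1-\sqrt q)^{-L}\le e^{-p(J+1)/2}(2/p)^L\le(p/2)^L\le1/4,$$
where we used $J+1\ge(4L/p)\ln(2/p)$.

Finally, $\sum_j|\beta_j|\le2^{J+1}$, $p^{-L}\le2^K$, and $|A_j|\le2^{K-1}$ for $j\le J$. Thus $|G|\le8^K2^{-L}\le8^{K-1}$. ∎

Apply the lemma to each coordinate of $\chi$, and let $\Gamma$ be the stated bound on $|G|$. The base algorithm lists the occupied cells of its bag and appends the dummy tail, which it thins at rate $p$ using its own seed. It outputs $\frac12+G/(2\Gamma)\in[0,1]$, evaluated on this sequence.

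For a bag drawn from a separated set $S$, this sequence is distributed as $y'$, where $y$ is the sequence of $S$. Deleting the leftmost point of $S$ changes a coordinate of $\chi$ by at least 1. The bagged prediction therefore changes by at least $1/(2\Gamma)$ in case (i), and by at least $(1-\frac14-\frac14)/(2\Gamma)=2\cdot8^{-K}$ in case (ii). ∎

### A.3 Proof of Theorem 7 and Corollary 8

**Lemma 14.** *Let $h\ge3$ and $h+\log^*h+4\le\lambda$. For every $F:2^{[n]}\to[0,1]^d$, there are a set $H$ of size $h$ and vectors $a_0,\dots,a_h\in[0,1]^d$ such that $\|F(R)-a_{|R|}\|_\infty\le1/(2h)$ for all $R\subseteq H$.*

*Proof.* Divide $[0,1]^d$ into $r=h^d$ equal cubes, and color each set by the cube containing its value. Put $N_0=dh$ and $N_j=2^{(N_{j-1}+1)^{h+2}}$. We claim that, for $j\le h$ and any $r$-coloring of the subsets of $N_j$ points, there is an $h$-set whose subsets of size at most $j$ have colors determined by their size.

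The case $j=0$ is trivial. For the induction step, let $M=N_{j-1}+1$ and choose points $v_1,\dots,v_M$ from a shrinking pool. At step $t$, classify each $v$ in the pool by the colors of $U\cup\{v\}$, over all $U\subseteq\{v_1,\dots,v_{t-1}\}$ with $|U|<j$. Keep the largest class, and remove one of its elements to serve as $v_t$.

There are at most $r^{M^h}$ classes at each step, so an initial pool of size $(2r^{M^h})^M$ suffices. This is at most $N_j$, because $\log_2(2r)\le dh\le M$.

By construction, $U\cup\{v_t\}$ and $U\cup\{v_M\}$ have the same color for each such $U$. Applying the induction hypothesis to the coloring $U\mapsto\text{color}(U\cup\{v_M\})$ on $\{v_1,\dots,v_{M-1}\}$ proves the claim.

It remains to check that $N_h\le n$. Let $z_j=(N_j+1)^{h+4}$. Since $M^2\ge(h+1)^2\ge2(h+4)$,
$$\log_2z_j\le2(h+4)M^{h+2}\le z_{j-1}.$$
With $u=\max\{d,h\}\le T_{\log^*h}$, we have $z_0\le(u^2+1)^{u+4}\le2^{2^{2^u}}$. Hence $N_h\le T_{h+3+\log^*h}\le T_{\lambda-1}<n$. ∎

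*Part (i).* Apply the lemma to $f$. At each test point, the $h$ numbers $\Delta_i(H)$ are within $1/h$ of each other. By (1), one of them is at most $\sigma/\sqrt h$ in absolute value.

*Part (ii).* Here $d=1$. Apply the lemma to $g$, and put $\varphi(m)=\mathbb E\,a_{\mathrm{Bin}(m,p)}$ and $e_m=\varphi(m)-\varphi(m-1)$. Every nonempty $S\subseteq H$ of size $m$ has $\iota(S)\le|e_m|+1/h$.

For such an $S$ with $m\ge2$, let $R=S_p$ and $\psi_i=(\mathbf 1\{i\in R\}-p)/\sqrt{pq}$. For distinct $i,j\in S$,
$$e_m-e_{m-1}=\mathbb E\Big[a_{|R|}\Big(1-\frac{\mathbf 1\{i\notin R\}}q\Big)\Big(1-\frac{\mathbf 1\{j\notin R\}}q\Big)\Big]=\frac pq\,\mathbb E[a_{|R|}\psi_i\psi_j].$$
The $\binom m2$ products $\psi_i\psi_j$ are centered and orthonormal, and $\operatorname{Var}(a_{|R|})\le1/4$. Bessel's inequality gives $|e_m-e_{m-1}|\le1/(qm)$.

Consider the integers $m\in(h/2,h]$. If the corresponding $e_m$ all have the same sign, their absolute values sum to at most 1, so one is at most $2/h$. Otherwise $e_{m-1}e_m\le0$ for two consecutive indices in this range, and then $|e_m|\le2/(qh)$. In both cases some $S$ has $\iota(S)\le3/(qh)$. ∎

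The first claim of Corollary 8 follows from Theorems 5 and 7(i). If $(1-p_n)\log^*n\to\infty$, Theorem 7(ii) gives $\mathcal I_{\rm bag}\to0$. Otherwise $(1-p_n)L$ is bounded along a subsequence. Along it, $p_n\to1$ and $(2p_n-1)^L$ stays away from zero, so Theorem 6(i) applies. ∎

### A.4 Proof of Theorem 9

The main step is to retain whole blocks of points while making each retained point uninfluential.

**Lemma 15.** *For all positive integers $\ell,d,N$ and all $\sigma,\varepsilon>0$, there is an $M$ with the following property. Let $B_1,\dots,B_M$ be disjoint sets of size at most $\ell$. Let $F$ map subsets of their union to $[0,1]^d$, with each coordinate satisfying (1) on every subset. Then some subset $z$ contains at least $N$ of the $B_t$ and satisfies $\|F(z)-F(z\setminus\{i\})\|_\infty\le\varepsilon$ for all $i\in z$.*

*Proof. Step 1: Passing to words.* Suppose there is a counterexample $F_M$ for every $M$. After adding points that $F_M$ ignores, we may take the blocks to be the rows of $[M]\times[\ell]$.

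Let $\Sigma$ be the alphabet of nonempty subsets of $[\ell]$. A set $z$ spells a word in $\Sigma^*$ by listing its nonempty rows in order. A *deletion* from a word removes one element from one letter, and drops that letter if it becomes empty.

For each $m$, Ramsey's theorem gives an $M$ and $m$ rows on which $F_M(z)$ is determined to within $1/m$ by the word of $z$. A diagonal subsequence yields $\Phi:\Sigma^*\to[0,1]^d$ with two properties.

- (a) For each word and coordinate, the squared changes caused by its deletions sum to at most $\sigma^2$.
- (b) Each word with at least $N$ letters equal to $[\ell]$ has a deletion that changes $\Phi$ by at least $\varepsilon$ in $\|\cdot\|_\infty$.

*Step 2: Compactifying.* We use the following standard facts (Hindman and Strauss, 2012, Chapters 2–4).

- Concatenation extends to an associative product on the Stone–Čech compactification $\beta\Sigma^*$.
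- The map $y\mapsto yb$ is continuous for every $b\in\beta\Sigma^*$, and $y\mapsto ay$ is continuous for every word $a$.
- Every nonempty closed subsemigroup contains an idempotent.

Bounded functions on words extend continuously to $\beta\Sigma^*$. Their values on products are iterated limits, with the rightmost factor innermost.

A *context* is a pair $(a,b)\in\Sigma^*\times\beta\Sigma^*$. Write $y\sim y'$ if $\Phi(ayb)=\Phi(ay'b)$ in every context. By continuity, this equality then holds for all $a\in\beta\Sigma^*$. Thus $\sim$ is preserved by multiplication on either side.

For a word $w$, define
$$I_{a,b}(w)=\max_{w'}\|\Phi(awb)-\Phi(aw'b)\|_\infty,$$
where $w'$ ranges over the deletions from $w$, and an empty maximum is zero. Extend $I_{a,b}$ continuously. A deletion from a concatenation occurs in one of its factors, so taking iterated limits gives
$$I_{a,b}(yv)=\max\Big\{I_{a,vb}(y),\ \lim_{w\to y}I_{aw,b}(v)\Big\}. \tag{4}$$
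Let $\mathcal Q$ be the set of $y$ with $I_{a,b}(y)=0$ in every context. It is closed, it contains the empty word, and by (4) it is a semigroup.

*Step 3: Absorbing one letter at a time.* Process the letters in order of increasing size. We maintain an idempotent $u\in\mathcal Q$ with $ucu\sim u$ for every processed letter $c$. Initially $u$ is the empty word.

Let $C$ be the next letter, and put $P_m=(uC)^mu$. By (4) and induction on $m$, $I_{a,b}(P_m)$ is the largest change in $\Phi(aP_mb)$ caused by a deletion from one of the $m$ displayed copies of $C$.

Such a deletion leaves either a processed letter or the empty word. In both cases the resulting product is equivalent to $P_{m-1}$, so all $m$ copies give the same change. Property (a), applied to one deletion from each copy, passes to iterated limits. Hence
$$I_{a,b}(P_m)=\|\Phi(aP_mb)-\Phi(aP_{m-1}b)\|_\infty\le\sigma/\sqrt m. \tag{5}$$

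Let $y$ be a cluster point of $(P_m)$. We have $P_mu=P_m$, $P_mCu=P_{m+1}$, and $P_mcu\sim P_m$ for processed $c$. By (5) and continuity,
$$y\in\mathcal Q,\qquad yu=y,\qquad ycu\sim y\quad\text{for }c=C\text{ and all processed }c.$$

The set $\mathcal Qy$ is a compact subsemigroup of $\mathcal Q$, so it contains an idempotent $e$. This satisfies $eu=e$, and $ecu\sim e$ for the same letters $c$. Put $u'=ue\in\mathcal Q$. Then
$$u'u'=u(eu)e=u',\qquad u'cu'=u(ecu)e\sim u',$$
which completes the induction step.

At the last letter $C=[\ell]$, take the empty context and $m>\max\{N,\sigma^2/\varepsilon^2\}$. Then (5) gives $I(P_m)<\varepsilon$. But $P_m$ is an iterated limit of words with at least $N$ copies of $[\ell]$, so (b) gives $I(P_m)\ge\varepsilon$. This is a contradiction. ∎

We now prove the theorem. Let $\sigma^2=p/(4q)$, and choose $N$ with $s(1-p^s)^N\le\varepsilon$.

*Step 1: Peeling off layers.* We construct disjoint sets $U_1,\dots,U_s$. Write $W_j=U_1\cup\dots\cup U_j$ and $W_0=\emptyset$. Given $W_{j-1}$, let $M_j$ come from Lemma 15 with $d=2^{|W_{j-1}|}$ and $\ell=sd$. For $t=1,\dots,M_j$, set
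$$V_{j,t}=[n]\setminus\Big(W_{j-1}\cup\bigcup_{t'<t}B_{j,t'}\Big),\qquad B_{j,t}=\bigcup_{E\subseteq W_{j-1}}\big(\kappa(E\cup V_{j,t})\setminus E\big),$$
and let $U_j=\bigcup_tB_{j,t}$. The blocks are disjoint, possibly empty, and of size at most $\ell$. By induction, $|W_s|$ is bounded by a number $k$ that depends only on $s$, $p$ and $\varepsilon$.

*Step 2: Choosing what to keep.* Work backward from $j=s$ to $j=1$. Use Lemma 15 to choose $z_j\subseteq U_j$ that contains $N$ blocks and has all influences at most $\varepsilon$ for each of the functions
$$z\mapsto f\big(E\cup z\cup z_{j+1}\cup\dots\cup z_s\cup([n]\setminus W_s)\big),\qquad E\subseteq W_{j-1}.$$
Let $S=z_1\cup\dots\cup z_s\cup([n]\setminus W_s)$, so that $|S|\ge n-k$. Taking $E=z_1\cup\dots\cup z_{j-1}$ shows that $|\Delta_i(S)|\le\varepsilon$ for $i\in z_j$.

*Step 3: Screening the other points.* Let $R=S_p$. Call layer $j$ *good* if $R\supseteq\kappa(E\cup V_{j,t})$ for some $t$, where $E=R\cap W_{j-1}$. Given $E$, the $N$ retained blocks offer independent chances of at least $p^s$ each. So all layers are good with probability at least $1-\varepsilon$.

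Suppose layer $j$ is good, with witness $t$, and $\kappa(R)$ misses $U_j$. The set $R'=R\cap(E\cup V_{j,t})$ then contains both $\kappa(R)$ and $\kappa(E\cup V_{j,t})$. Two applications of (2) give
$$\kappa(R)=\kappa(R')=\kappa(E\cup V_{j,t})\subseteq W_j.$$
If instead $\kappa(R)$ meets all $s$ layers, it lies in $W_s$ because it has at most $s$ elements.

Thus $\kappa(R)\subseteq W_s$ whenever all layers are good. For $i\notin W_s$, it follows that
$$|\Delta_i(S)|=\big|\mathbb E[g(R)-g(R\setminus\{i\})]\big|\le\mathbb P\{i\in\kappa(R)\}\le\varepsilon.$$

*Step 4: The lower bound.* On separated data, the algorithm of Theorem 6(ii) compresses a bag to its $K$ leftmost points. Hence $k\ge n$ whenever $K\le s$ and $2\cdot8^{-K}>\varepsilon$. Since $K=O_p(\log^*n+1)$, the stated tower bound follows. ∎

### A.5 Proof of Proposition 10

Let $\nu=|S|$ and $t=\lceil40K/p\rceil$, and suppose $\nu\ge4t$. Let $S'$ be either $S$ or $S$ without its leftmost point. We claim that the inclusion indicators of the first $t$ points of $S'$ are within total variation $O(t^2/\nu)$ of independent Bernoulli$(p)$ variables.

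Without replacement, each successive conditional inclusion probability is $p+O(t/\nu)$, which gives the claim. With replacement, the number of draws landing on these points is $\mathrm{Bin}(\nu,t/|S'|)$. By Le Cam's inequality, this is within $O(t^2/\nu)$ of Poisson$(t)$. Allocating a Poisson$(t)$ number of draws uniformly gives independent Poisson$(1)$ counts, and the claim again follows.

Couple the bag with a Bernoulli bag accordingly, using the same seed. The two base predictions agree unless the coupling fails or fewer than $K$ of the first $t$ points are included. By a Chernoff bound, the latter event has probability at most $e^{-5K}\le8^{-K}/8$.

The bagged predictions on $S'$ therefore differ by at most $8^{-K}/2$ once $\nu\ge Ct^28^K$, for a universal constant $C$. This threshold is at most $C_p^{\,L}$. By the proof of Theorem 6(ii), the leftmost point has influence at least $2\cdot8^{-K}-8^{-K}=8^{-K}$. ∎

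## References

- Alon, N., Livni, R., Malliaris, M. and Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.
- Atkinson, A. C. (1986). Masking unmasked. *Biometrika* 73.
- Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.
- Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.
- Carlini, N., Jagielski, M., Zhang, C., Papernot, N., Terzis, A. and Tramèr, F. (2022). The privacy onion effect: memorization is relative. arXiv:2206.10469.
- Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.
- Cole, R. and Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70.
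- Cook, R. D. (1977). Detection of influential observation in linear regression. *Technometrics* 19.
- Erdős, P. and Hajnal, A. (1968). On chromatic number of infinite graphs. In *Theory of Graphs (Tihany, 1966)*.
- Erdős, P. and Rado, R. (1952). Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.* (3) 2.
- Furstenberg, H. and Katznelson, Y. (1989). Idempotents in compact semigroups and Ramsey theory. *Israel J. Math.* 68.
- Harner, C. C. and Entringer, R. C. (1972). Arc colorings of digraphs. *J. Combin. Theory B* 13.
- Hindman, N. and Strauss, D. (2012). *Algebra in the Stone–Čech Compactification*, 2nd ed. De Gruyter.
- Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Soloff, J. A., Barber, R. F. and Willett, R. (2024a). Bagging provides assumption-free stability. *JMLR* 25. arXiv:2301.12600.
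- Soloff, J. A., Barber, R. F. and Willett, R. (2024b). Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.
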